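# Information algebras inside desirability: a classification of complete calculi by their conditional lower previsions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which classes of coherent sets of gambles can serve as self-contained theories of uncertainty. A *calculus* is a class of such sets, on all possibility spaces, that is closed under combination, marginalization and vacuous extension. It is *complete* if it is also closed under infinite combinations. We prove that the conditional lower previsions induced by a complete calculus form one of the classes in an explicit list. The list has six isolated members, among them classical logic, default logic and unconditional lower previsions, together with a chain indexed by $[0,1]$. If closure under Bayes' rule for arbitrary likelihoods is added, exactly seven complete calculi of coherent sets remain on finite spaces. Finally, every calculus, complete or not, either agrees on finite spaces with one of three qualitative ones or has infinite VC dimension on four worlds.

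## 1. Introduction and Overview

Kohlas, Casanova and Zaffalon (2021a) have shown that the coherent sets of gambles on an arbitrary possibility space form an information algebra, with partitions as questions. They left open the place of conditioning, lower previsions and set algebras in this structure. Two subalgebras were identified in companion papers: the strictly desirable sets (Casanova et al., 2021) and a copy of the algebra of subsets (Kohlas et al., 2021b).

These examples raise a more basic question: which other subalgebras are there? A class of models supports exact local computation only if combination and extraction never lead out of it. The usual hierarchy of uncertainty models (see Walley, 2000; De Cooman, 2005) was assembled one model at a time, and it does not tell us whether some closed class has been overlooked.

Here we answer this question for classes defined uniformly over all possibility spaces, which we call *calculi*. There are three main results.

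1. A calculus closed under arbitrary combinations is, at the level of the conditional lower previsions it induces, a member of an explicit list (Theorem 6). No finiteness assumption and no closure under conditioning is needed. Besides familiar models, the list contains a continuum of calculi that appear to be new.
2. Exactly six members of the list are closed under conditioning. Closure under arbitrary combinations and under Bayes' rule for all likelihoods leaves, on finite spaces, these six and desirability itself (Theorem 11).
3. Apart from three qualitative cases, no calculus can be described semialgebraically by finitely many real parameters on each finite space (Theorem 13).

The question is modelled on Post's (1941) classification of closed classes of Boolean functions. The closest result we know of is due to Meyer (2024), who finds six classes of convex sets under infinitary primitive positive definability. There, addition and all real scalars and constants are available from the start. A calculus can only split and merge worlds, so it may be unable to express even that two events are equally probable. Most of our work consists in recovering numerical operations from a single, arbitrary model. Neither Meyer's theorem nor its proof is used.

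Sections 2 and 3 contain the preliminaries and the notion of calculus. The list is presented in Section 4 and shown to be exhaustive in Section 5. Section 6 treats conditioning and Section 7 local computation. Proofs are collected in the Appendix.

## 2. Desirability

A possibility space is a non-empty set $\Omega$. We write $\mathcal L(\Omega)$, or $\mathcal L$, for the bounded real functions on it, called gambles, and $\mathcal L^+$ for the non-negative, non-zero ones. A gamble is *simple* if it takes finitely many values. The indicator of an event $B$ is $1_B$.

**Definition 1 (Coherent set of gambles).** A set $D\subseteq\mathcal L$ is *coherent* if it contains $\mathcal L^+$, does not contain $0$, and is closed under addition and under multiplication by positive numbers.

A coherent set is upward closed and contains no $f\le0$. Let $\Phi(\Omega)$ consist of the coherent sets and of $\mathcal L$ itself, and let $\mathcal C(G)$ be the least member of $\Phi(\Omega)$ containing $G$. When $\mathcal C(G)$ is coherent, it consists of the positive linear combinations of $G\cup\mathcal L^+$. The *combination* of a family in $\Phi(\Omega)$ is $\bigvee_iD_i:=\mathcal C(\bigcup_iD_i)$. Its unit is $\mathcal L^+$ and its null element is $\mathcal L$.

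A coherent set induces the conditional lower previsions of Williams (2007),
$$\underline P_D(f|B):=\sup\{\mu:1_B(f-\mu)\in D\},\qquad B\ne\emptyset .$$
We put $\underline P_D(f):=\underline P_D(f|\Omega)$ and $\underline P_D(A):=\underline P_D(1_A)$. The *credal set* $\mathrm{cr}(D)$ consists of the linear previsions that are non-negative on $D$. On a finite space we identify them with mass functions. We use two standard facts (see Walley, 1991):
$$\underline P_D(f)=\min_{q\in \mathrm{cr}(D)}q(f),\qquad \underline P_D(f)>0\ \Rightarrow\ f\in D\ \Rightarrow\ \underline P_D(f)\ge0 .$$

Our main tool is the operation that discounts gains and leaves losses unchanged. For $r\in[0,1]$, let
$$f^{[r]}:=rf^+-f^-=\min\{f,rf\}.$$
It is non-decreasing in $r$ and in $f$, and positively homogeneous and superadditive in $f$. Moreover, $(f^{[r]})^{[s]}=f^{[rs]}$.

**Definition 2 (Borderline, stable and ordinal gambles).** Let $D$ be coherent. A gamble $f\in D$ is

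- *borderline* if $\underline P_D(f)=0$;
- *stable* if $f^{[s]}\in D$ for some $s\in(0,1)$;
- *ordinal* if $f^{[r]}\in D$ for all $r\in(0,1]$.

The *Williams part* $D^\circ$ is the set of gambles that dominate a simple stable gamble of $D$. We put $\mathcal L^\circ:=\mathcal L$.

Coherent sets are known to be more expressive than conditional lower previsions (see Miranda and Zaffalon, 2010; Couso and Moral, 2011). The following lemma states their relation in the form we need.

**Lemma 1.** *If $D$ is coherent, then*
$$D^\circ=\{f:\text{ for some }B\neq\emptyset,\ f\ge0\text{ outside }B\text{ and }\underline P_D(f|B)>0\}.\tag{1}$$
*It is the smallest coherent set with the same conditional lower previsions as $D$, and $(D^\circ)^\circ=D^\circ$. On a finite space, it is the set of stable gambles of $D$.*

Hence $\mathsf W(\Omega):=\{D\in\Phi(\Omega):D=D^\circ\}$ contains, besides $\mathcal L$, exactly one representative of each system of conditional lower previsions induced by a coherent set.

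## 3. Questions and Calculi

A question about $\Omega$ is a partition or, equivalently, a surjection $\pi:\Omega\to\Theta$ onto the set of its answers. The *marginal* of $D\in\Phi(\Omega)$ and the *vacuous extension* of $E\in\Phi(\Theta)$ are
$$\pi_*D:=\{h\in\mathcal L(\Theta):h\circ\pi\in D\},\qquad \pi^*E:=\mathcal C(\{h\circ\pi:h\in E\}).$$
Both operations preserve coherence, and
$$\pi^*E=\mathcal L^+\cup\{f:f\ge h\circ\pi\text{ for some }h\in E\}.$$
The extraction operator of Kohlas et al. (2021a) is $\pi^*\pi_*$. Their labeled view identifies $\pi^*E$ with the set $E$ of gambles on the answers. This leads to the following notion.

**Definition 3 (Calculus).** A *calculus* $\mathsf K$ assigns a family $\mathsf K(\Omega)\subseteq\Phi(\Omega)$ to every possibility space, so that:

1. *Unit and Null:* $\mathcal L^+,\mathcal L\in\mathsf K(\Omega)$.
2. *Combination:* $D_1,D_2\in\mathsf K(\Omega)$ implies $D_1\vee D_2\in\mathsf K(\Omega)$.
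3. *Transport:* for every surjection $\pi:\Omega\to\Theta$, $\pi_*$ maps $\mathsf K(\Omega)$ into $\mathsf K(\Theta)$ and $\pi^*$ maps $\mathsf K(\Theta)$ into $\mathsf K(\Omega)$.

It is *complete* if every $\mathsf K(\Omega)$ is closed under arbitrary combinations.

So a calculus is a choice of a subalgebra of each $\Phi(\Omega)$, compatible with the labeled view. Inclusions and intersections of calculi are understood space by space.

Completeness says that the natural extension of any collection of admissible models is admissible. Every calculus is dense in a complete one, in the following sense.

**Lemma 2.** *If $\mathsf K$ is a calculus, the directed unions of its members form a complete calculus $\overline{\mathsf K}$.*

The passage from finite to general spaces will rest on the next fact.

**Lemma 3.** *For every $D\in\Phi(\Omega)$ we have $D^\circ=\bigvee_\pi\pi^*\big((\pi_*D)^\circ\big)$, where $\pi$ ranges over the questions with finitely many answers.*

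## 4. Calculi of Conditional Lower Previsions

**Definition 4 (Standard calculi).** Each of the following classes consists of the null elements and of the coherent $D\in\mathsf W$ that satisfy the stated condition.

- $\mathsf V$: $D=\mathcal L^+$.
- $\mathsf N$: $\underline P_D(f^{[0]})\ge0$ for all $f\in D$.
- $\mathsf U$: every borderline gamble is non-negative.
- $\mathsf M$: every borderline gamble is ordinal.
- $\mathsf W_t$, for $t\in[0,1]$: every borderline gamble $f$ has $\underline P_D(f^{[t]})\ge0$.

Further, $\mathsf S:=\mathsf N\cap\mathsf U$ and $\mathsf O:=\mathsf N\cap\mathsf M$. We call all these classes *standard*.

**Proposition 4.** *The standard classes are complete calculi, and they are pairwise distinct already on finite spaces. Every non-empty intersection of them is standard. For $0<s<t<1$,*
$$\begin{array}{ccccccccccccc}
&&\mathsf U&\subset&\mathsf M&\subset&\mathsf W_0&\subset&\mathsf W_s&\subset&\mathsf W_t&\subset&\mathsf W_1=\mathsf W\\
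&&\cup&&\cup&&\cup\\
\mathsf V&\subset&\mathsf S&\subset&\mathsf O&\subset&\mathsf N
\end{array}$$

The coherent members of $\mathsf U$ are the strictly desirable sets, which represent unconditional lower previsions.

To describe the lower row, call a *default* a pair $(A,B)$ of disjoint events, not both empty. It is read "given $A\cup B$, normally $A$". A default $(A',B')$ is a *weakening* of $(A,B)$ if $A\subseteq A'$ and $B'\subseteq B$. The *quasi conjunction* of $(A_1,B_1)$ and $(A_2,B_2)$ is
$$\big((A_1\cup A_2)\setminus(B_1\cup B_2),\ B_1\cup B_2\big).$$

**Proposition 5.** *Let $D\in\mathsf W(\Omega)$ be coherent.*

1. *$D\in\mathsf N$ if and only if $\underline P_D(A)\in\{0,1\}$ for every event $A$. In this case, if $\Omega$ is finite, there is a non-empty event $A$ such that $\underline P_D(f)=\min_Af$ for all $f$.*
2. *$D\in\mathsf O$ if and only if all its gambles are ordinal.*
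3. *If $\Omega$ is finite, the map $D\mapsto\{(\{f>0\},\{f<0\}):f\in D\}$ is a bijection from the coherent members of $\mathsf O(\Omega)$ onto the sets of defaults that contain every $(A,\emptyset)$, contain no $(\emptyset,B)$, and are closed under weakening and quasi conjunction.*

On a finite space, the coherent members of $\mathsf S$ are therefore the sets
$$D_A:=\{f:\min\nolimits_Af>0\}\cup\mathcal L^+ .$$
This is the set algebra of Kohlas et al. (2021b), that is, classical propositional logic. The rules in item 3 are those by which Dubois and Prade (1994) characterize preferential entailment, or System P (see also Adams, 1975; Gilio and Sanfilippo, 2013). So $\mathsf O$ is default logic, and $\mathsf M$ mixes defaults with lower previsions.

The remaining calculi are less familiar. In $\mathsf N$, numerical beliefs occur only conditionally on events of lower probability zero. In $\mathsf W_t$, every borderline gamble must satisfy $q(f^-)\le t\,q(f^+)$ throughout the credal set. This is a bound on the gain–loss ratio of Bernardo and Ledoit (2000).

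## 5. Classification

For a calculus $\mathsf K$, let $\mathsf K^\circ(\Omega):=\{D^\circ:D\in\mathsf K(\Omega)\}$. By Lemma 1, this class records exactly the conditional lower previsions that $\mathsf K$ can express.

**Theorem 6.** *Let $\mathsf K$ be a complete calculus. Then $\mathsf K^\circ\subseteq\mathsf K$, and $\mathsf K^\circ$ is exactly one of*
$$\mathsf V,\quad\mathsf S,\quad\mathsf O,\quad\mathsf N,\quad\mathsf U,\quad\mathsf M,\quad\mathsf W_t\ \ (0\le t\le1).$$
*In particular, these are all the complete calculi contained in $\mathsf W$.*

The proof builds a target set one gamble at a time, without ever adding a gamble that lies outside it.

**Definition 5 (Capture and escape).** A calculus $\mathsf K$ *captures $f$ within $D$* if $f\in T\subseteq D$ for some $T\in\mathsf K$. It *escapes* a standard calculus $\mathsf X$ if $E^\circ\notin\mathsf X$ for some $E\in\mathsf K$ on a finite space.

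A complete calculus contains $D$ as soon as it captures every $f\in D$ within $D$.

The first step shows that every calculus can simulate randomization, even if it contains no precise probability. A *kernel* from a finite set $\Gamma$ to a finite set $\Theta$ is a stochastic matrix $k$ without zero columns. We write $kh(\gamma):=\sum_\theta k(\gamma,\theta)h(\theta)$.

**Lemma 7.** *Let $\mathsf K$ be a calculus, $k$ a kernel from $\Gamma$ to $\Theta$, and $E\in\mathsf K(\Theta)$ coherent. Let $G$ be a coherent set on $\Gamma$ that contains $kh$ for all $h\in E$. Then $\mathsf K$ captures $kg$ within $G$ for every $g\in E^\circ$.*

The device is sampling without replacement, familiar from finite exchangeability (see Diaconis and Freedman, 1980). Each world is split into the possible orderings of an urn, and $E$ is imposed on every draw.

The second step copies the behaviour of one gamble onto another gamble on another space. It uses concave majorants, as in the theory of stochastic dominance (see Rothschild and Stiglitz, 1970).

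**Lemma 8.** *Let $\mathsf K$ be a calculus and let $\Theta,\Omega$ be finite. Let $E\in\mathsf K(\Theta)$ and $D\in\Phi(\Omega)$ be coherent. Let $g\in E^\circ$ take a negative value, and let $f\in\mathcal L(\Omega)$ satisfy*
$$\max|f|<\kappa:=\min\{|g(\theta)|:g(\theta)\ne0\}.$$
*Suppose that, for all $r\in[0,1]$ and $m\in\mathbb R$,*
$$g^{[r]}+m\in E\ \Rightarrow\ f^{[r]}+m\in D.\tag{2}$$
*Then $\mathsf K$ captures $f$ within $D$. If $g$ has no zero, (2) is needed only for $r=1$.*

The bound on $f$ can always be met by rescaling. However complicated $E$ is, only the two parameters $r$ and $m$ in (2) are left to examine. This is why the list is short.

**Lemma 9.** *Let $\mathsf K$ be a calculus, $\Omega$ finite, $D\in\mathsf W(\Omega)$ coherent and $f\in D$. Then $\mathsf K$ captures $f$ within $D$ in each of the following cases:*

1. *$\underline P_D(f)>0$ and $\mathsf K$ escapes $\mathsf N$;*
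2. *$\underline P_D(f)>0$, $D\in\mathsf N$ and $\mathsf K$ escapes $\mathsf V$;*
3. *$f$ is ordinal and $\mathsf K$ escapes $\mathsf U$;*
4. *$\underline P_D(f^{[0]})\ge0$ and $\mathsf K$ escapes $\mathsf M$;*
5. *for some $u\in(0,1)$, $\underline P_D(f^{[u]})\ge0$ and $\mathsf K$ escapes $\mathsf W_u$.*

Theorem 6 also tells us what a single model $D\in\mathsf W$ generates under transport and arbitrary combination: the least standard calculus that contains it. Together with Proposition 5, it gives at once the following unconditional version.

**Corollary 10.** *The lower previsions induced by a complete calculus are either the vacuous ones, or all coherent ones that take only the values $0$ and $1$ on events, or all coherent ones.*

## 6. Conditioning

**Definition 6 (Bayes' rule).** For a *likelihood* $\ell\in\mathcal L^+(\Omega)$ with support $B=\{\ell>0\}$, the *update* of $D\in\Phi(\Omega)$ is
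$$D^\ell:=\{g\in\mathcal L(B):\ell g\in D\}\in\Phi(B),$$
where $\ell g$ is extended by zero outside $B$. A calculus is *Bayesian* if it is closed under all updates. It is *closed under conditioning* if it is closed under updates by indicators.

Conditioning removes $\mathsf N$ and the whole chain below $\mathsf W$. Bayes' rule gives more: on finite spaces it determines the coherent sets themselves, and not only their Williams parts.

**Theorem 11.**

1. *The complete calculi contained in $\mathsf W$ and closed under conditioning are exactly $\mathsf V,\mathsf S,\mathsf O,\mathsf U,\mathsf M,\mathsf W$. All six are Bayesian.*
2. *A complete Bayesian calculus either equals $\Phi$ on all spaces, or agrees with one of these six on all finite spaces.*

On finite spaces there are thus exactly seven complete Bayesian calculi:

| Calculus | Models |
|---|---|
| $\mathsf V$ | vacuous beliefs |
| $\mathsf S$ | classical propositional logic |
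| $\mathsf O$ | default logic (System P) |
| $\mathsf U$ | coherent lower previsions |
| $\mathsf M$ | lower previsions together with defaults |
| $\mathsf W$ | conditional lower previsions |
| $\Phi$ | all coherent sets of gambles |

Both qualifications in item 2, general likelihoods and finite spaces, are necessary.

**Proposition 12.**

1. *For every subfield $F$ of $\mathbb R$, the sets generated by simple $F$-valued gambles form a complete calculus closed under conditioning. Different subfields give calculi that differ on two worlds.*
2. *There is a complete Bayesian calculus strictly between $\mathsf W$ and $\Phi$.*

## 7. Local Computation

In local computation, messages are marginals of combinations of vacuous extensions. One would like a class of models in which a message about a small question always has a short description, however large the problem it comes from. We show that only qualitative calculi allow this.

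A family of sets of gambles has *infinite VC dimension* if, for every $n$, there are gambles $f_1,\dots,f_n$ such that each $I\subseteq\{1,\dots,n\}$ equals $\{i:f_i\in D\}$ for some $D$ in the family.

**Theorem 13.** *Let $\mathsf K$ be a calculus, not necessarily complete. Exactly one of the following holds.*

1. *$\mathsf K$ agrees on all finite spaces with one of $\mathsf V$, $\mathsf S$, $\mathsf O$. In particular, $\mathsf K(\Omega)$ is finite for every finite $\Omega$.*
2. *On a space with four worlds, $\mathsf K(\Omega)$ has infinite VC dimension.*

A family $(D_z)_{z\in\mathbb R^n}$ for which $\{(z,f):f\in D_z\}$ is semialgebraic has finite VC dimension (see Goldberg and Jerrum, 1995). In the second case, therefore, $\mathsf K(\Omega)$ is contained in no such family.

The strictly desirable sets of probability intervals, possibility measures, belief functions and coherent lower probabilities all lie in semialgebraic families. So none of these classes is a calculus, and none can be enlarged to a calculus by adding finitely many semialgebraic parameters on each finite space. This concerns exact propagation only; it does not exclude good approximations.

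## 8. Conclusions

This paper shows that combination and transport alone determine which classes of conditional lower previsions a complete theory of uncertainty can use. With Bayes' rule, and on finite spaces, they force a hierarchy of seven theories that runs from vacuous beliefs to desirability.

Some questions remain. We have not classified the complete calculi that share a Williams part. Proposition 12 shows that such a classification must involve the subfields of $\mathbb R$ and, on infinite spaces, gambles whose values accumulate at zero. It would also be interesting to pose the same problem for choice functions, where convexity is no longer available.

## Appendix A

**Proof of Lemma 1.** Let $f\ge g$, with $g$ simple and $g^{[s]}\in D$ for some $s\in(0,1)$. Put $B=\{g\ne0\}$, which is non-empty, and $c=(1-s)/(1+s)$. Then $f\ge0$ outside $B$, and
$$1_B\big(f-c\min\nolimits_B|g|\big)\ \ge\ g-c|g|=\tfrac2{1+s}\,g^{[s]}\in D.$$
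So $\underline P_D(f|B)>0$.

Conversely, let $f\ge0$ outside $B$ and $1_B(f-\delta)\in D$ with $\delta>0$. Choose a simple $g$ that vanishes outside $B$ and satisfies $f-\delta/2\le g\le f$ on $B$. Then $g\le f$, and $g^{[s]}\ge1_B(f-\delta)$ for $s$ close to $1$. This proves (1).

Taking singletons for $B$ gives $\mathcal L^+\subseteq D^\circ$. Sums and positive multiples of simple stable gambles are simple and stable, and $D^\circ\subseteq D$. So $D^\circ$ is coherent.

If $\mu<\underline P_D(f|B)$, then $1_B(f-\mu)\in D^\circ$ by (1). Hence $D$ and $D^\circ$ have the same conditional lower previsions. Since (1) depends only on these, minimality and idempotency follow. On a finite space all gambles are simple, and the stable ones form an upward closed set. ∎

**Proof of Lemma 2.** A directed union of members of $\Phi(\Omega)$ belongs to $\Phi(\Omega)$. So any combination is the directed union of its finite subcombinations, and $\overline{\mathsf K}$ consists of all combinations of members of $\mathsf K$. It is therefore closed under arbitrary combinations. By the formulas of Section 3, $\pi_*$ and $\pi^*$ commute with directed unions. ∎

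**Proof of Lemma 3.** We may assume $D$ coherent. If $h\in(\pi_*D)^\circ$, then $h\circ\pi$ is simple and stable in $D$. This gives one inclusion. For the other, let $g$ be simple and stable in $D$, and let $\pi$ be the partition into its level sets. Then $g=h\circ\pi$ with $h\in(\pi_*D)^\circ$. ∎

**Proof of Proposition 4.** Null elements cause no difficulty, so we consider only operations with a coherent result $D$.

*Closure of $\mathsf W$.* If $D=\bigvee_iD_i$ with $D_i\in\mathsf W$, then $D_i=D_i^\circ\subseteq D^\circ$, so $D=D^\circ$. If $D=\pi^*E$ with $E\in\mathsf W$, every generator $h\circ\pi$ lies in $D^\circ$, so again $D=D^\circ$.

Let $D=\pi_*E$ with $E\in\mathsf W$, and let $h\in D$. Then $h\circ\pi\ge g$ for a simple stable $g\in E$. The fibrewise maximum $g'$ of $g$ is simple and satisfies $g'\le h$ and $g'\circ\pi\ge g$. So $g'$ is stable in $D$, and $h\in D^\circ$.

*Closure of the other classes.* This is clear for $\mathsf V$. Every condition in Definition 4 passes to marginals, since $\underline P_{\pi_*E}(h)=\underline P_E(h\circ\pi)$.

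If $D=\bigvee_iD_i$, each $f\in D$ is a finite sum of gambles $f_i\in D_i$, and
$$f^{[r]}\ge\sum_if_i^{[r]},\qquad \underline P_D(f^{[r]})\ge\sum_i\underline P_{D_i}(f_i^{[r]}).$$
Taking $r=1$ shows that, if $f$ is borderline, every $f_i$ is borderline in $D_i$. The two inequalities then carry each condition from the $D_i$ to $D$.

If $D=\pi^*E$, each $f\in D$ is non-negative or dominates some $h\circ\pi$ with $h\in E$. Non-negative gambles satisfy all the conditions. For the others, the same argument applies with the single term $h\circ\pi$.

*Inclusions.* They follow from the definitions, because $r\mapsto\underline P_D(f^{[r]})$ is non-decreasing and continuous. For the same reason $\bigcap_i\mathsf W_{t_i}=\mathsf W_{\inf t_i}$. So the upper row is a chain closed under intersections. Its intersections with $\mathsf N$ are $\mathsf S$, $\mathsf O$ and $\mathsf N$, and hence the whole list is closed under intersections.

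*Distinctness.* For a coherent $H\in\mathsf W(\Omega)$ and a new world $d$, define on $\Omega\cup\{d\}$
$$\widehat H:=\{f:f(d)>0\}\cup\{f:f(d)=0,\ f|_\Omega\in H\}.\tag{3}$$
This set is coherent and has lower prevision $f\mapsto f(d)$. It belongs to $\mathsf W$ by (1), and then clearly to $\mathsf N$.

On $\{a,b\}$, let $H_1:=\{h:h(a)>0\}\cup\mathcal L^+$ and $H_2:=\{h:h(a)+h(b)>0\}$. Then
$$H_1\in\mathsf S\setminus\mathsf V,\qquad H_2\in\mathsf U\setminus\mathsf N,\qquad\widehat H_1\in\mathsf O\setminus\mathsf U,\qquad\widehat H_2\in\mathsf N\setminus\mathsf M.$$
In each case the gamble $2\cdot1_{\{a\}}-1_{\{b\}}$ witnesses the non-membership.

Finally, fix $0\le s<t\le1$. On $\{a,b,c\}$, let $D$ be generated by the gambles $(\lambda,-1,0)$ with $\lambda>1$ and $(t,-1,0)+\varepsilon$ with $\varepsilon>0$. A strictly positive $q$ with $t\,q(a)\ge q(b)$ is positive on all generators, so $D$ is coherent, and
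$$\mathrm{cr}(D)=\{q:t\,q(a)\ge q(b)\}.$$
The generators are stable, so $D\in\mathsf W$. A borderline gamble cannot involve a generator of the second kind, so it dominates $\mu(1,-1,0)$ for some $\mu\ge0$. Hence $D\in\mathsf W_t$. On the other hand, choose $\lambda>1$ with $\lambda s<t$. The gamble $(\lambda,-1,0)$ is borderline and $(\lambda s,-1,0)$ has negative lower prevision. So $D\notin\mathsf W_s$. ∎

**Proof of Proposition 5.**

1. Let $D\in\mathsf N$ and $0<\alpha<\underline P_D(A)$. Then $1_A-\alpha\in D$, so $\underline P_D(-\alpha1_{A^c})\ge0$, that is, $\underline P_D(A)=1$.

   Conversely, suppose all lower probabilities are $0$ or $1$. Let $f\in D$, $\varepsilon>0$ and $A=\{f>-\varepsilon\}$. From $f\le-\varepsilon+(\sup f+\varepsilon)1_A$ we get $\underline P_D(A)>0$. So $\underline P_D(A)=1$ and $\underline P_D(f^{[0]})\ge-\varepsilon$.

   For finite $\Omega$, let $A$ be the union of the supports of the $q\in\mathrm{cr}(D)$. Clearly $\underline P_D(f)\ge\min_Af$. If $f-\mu\in D$, then $(f-\mu)^-$ has expectation zero under every such $q$, so $\mu\le\min_Af$.

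2. If all gambles of $D$ are ordinal, then $D\in\mathsf M$, and $D\in\mathsf N$ by continuity. Conversely, let $D\in\mathsf O$. Its borderline gambles are ordinal. Any other $f\in D$ has $f-\delta\in D$ for some $\delta>0$. For $r>0$, the gamble $f^{[r]}\ge(f-\delta)^{[0]}+r\delta$ then has positive lower prevision.

3. Let $f$ be ordinal, and let the sign pattern of $f'$ be a weakening of that of $f$. Then $f'\ge\lambda f^{[r]}$ for large $\lambda$ and sufficiently small $r>0$. So $D$ is determined by its set of defaults, and this set is closed under weakening. Adding the gambles $\frac121_{A_i}-1_{B_i}$ gives closure under quasi conjunction. Coherence gives the other two properties.

   Conversely, take a set of defaults as in the statement. The sign pattern of a sum is a weakening of the quasi conjunction of the patterns of its terms. So the gambles whose pattern lies in the set form a coherent set, and all of them are ordinal. ∎

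**Proof of Lemma 7.** Choose $s\in(0,1)$ with $g^{[s]}\in E$, and $\eta\in(0,1)$ with $s(1+\eta)\le1-\eta$.

The stochastic matrices with the same zero entries as $k$ form a relatively open subset of an affine space defined over $\mathbb Q$. So $k$ is a finite convex combination $\sum_jw_jk_j$, with all $w_j>0$, of rational stochastic matrices satisfying
$$(1-\eta)k\le k_j\le(1+\eta)k.$$
Let $n$ be a common denominator of their entries.

Let $\Lambda$ be the set of tuples $(\gamma,j,\theta_1,\dots,\theta_n)$ in which each $\theta\in\Theta$ occurs exactly $n\,k_j(\gamma,\theta)$ times among the $\theta_i$. The projection $\pi:\Lambda\to\Gamma$ is surjective. So is each projection $\pi_i:\Lambda\to\Theta$ onto the coordinate $\theta_i$, because $k$ has no zero column. Hence
$$H:=\pi_1^*E\vee\dots\vee\pi_n^*E\qquad\text{and}\qquad T:=\pi_*H$$
belong to $\mathsf K$.

Define a linear map $J:\mathcal L(\Lambda)\to\mathcal L(\Gamma)$ by first averaging uniformly over the tuples with given $(\gamma,j)$, and then over $j$ with weights $w_j$. It maps $\mathcal L^+$ into $\mathcal L^+$, and $J(f\circ\pi)=f$. By symmetry, each $\theta_i$ has distribution $k_j(\gamma,\cdot)$ in the first average, so $J(h\circ\pi_i)=kh$.

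Thus $J^{-1}(G)$ is a coherent set that contains every $h\circ\pi_i$ with $h\in E$. It therefore contains $H$, and this gives $T\subseteq G$.

Finally, $H$ contains $\frac1n\sum_ig^{[s]}\circ\pi_i$. At a tuple beginning with $(\gamma,j)$, its value is
$$k_jg^{[s]}(\gamma)\le s(1+\eta)\,kg^+(\gamma)-(1-\eta)\,kg^-(\gamma)\le(1-\eta)\,kg(\gamma).$$
So $(kg)\circ\pi\in H$, that is, $kg\in T$. ∎

**Proof of Lemma 8.** For $\omega\in\Omega$, let $R(\omega)$ be the vertex set of the polytope of mass functions $\nu$ on $\Theta$ with $\nu(g)\le f(\omega)$. Since $f(\omega)>-\kappa\ge\min g$, this polytope contains a strictly positive mass function. So every $\theta$ receives positive mass from some vertex.

Let $\Gamma:=\{(\omega,\nu):\nu\in R(\omega)\}$, with projection $\pi$ onto $\Omega$. Then $k((\omega,\nu),\cdot):=\nu$ is a kernel from $\Gamma$ to $\Theta$, and $kg\le f\circ\pi$. We claim that
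$$\Big(\omega\mapsto\max_{\nu\in R(\omega)}\nu(h)\Big)\in D\qquad\text{for every }h\in E.\tag{4}$$

Fix $h\in E$ and put $\varphi(y):=\max\{\nu(h):\nu(g)\le y\}$ for $y\ge\min g$, the maximum being over mass functions. The gamble in (4) is $\varphi\circ f$, and $\varphi\circ g\ge h$.

The region below the graph of $\varphi$ is the convex hull of the points $(g(\theta),h(\theta))$, plus the cone generated by $(1,0)$ and $(0,-1)$. So $\varphi$ is concave, non-decreasing and piecewise affine, with breakpoints only at values of $g$. On $(-\kappa,\kappa)$ it therefore agrees with a function
$$\psi(y)=m+\alpha y^+-\beta y^-,\qquad0\le\alpha\le\beta,$$
where $\alpha=\beta$ if $g$ has no zero. By concavity, $\varphi\le\psi$ on the whole domain of $\varphi$. Hence $\psi\circ g\ge h$, and so $\psi\circ g\in E$.

If $\beta=0$, this means $m>0$, and $\psi\circ f=m\in D$. Otherwise $\psi\circ g=\beta(g^{[\alpha/\beta]}+m/\beta)$, and (2) gives $\psi\circ f\in D$. Since $\psi\circ f=\varphi\circ f$, claim (4) follows.

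Now let
$$G:=\mathcal L^+(\Gamma)\cup\{v:v\ge kh\text{ for some }h\in E\}.$$
This set is closed under sums and positive multiples. By (4), $f'\circ\pi\in G$ implies $f'\in D$. In particular $0\notin G$, so $G$ is coherent, and $\pi_*G\subseteq D$. Lemma 7 gives $T\in\mathsf K(\Gamma)$ with $kg\in T\subseteq G$. Then $f\in\pi_*T\subseteq D$. ∎

**Proof of Lemma 9.** We may assume that $f$ takes a negative value, since otherwise $\mathcal L^+$ captures it. Hypotheses and conclusion are unchanged when $f$ is multiplied by a positive number. In each case, let $E\in\mathsf K(\Theta)$ witness the escape. It is coherent, and $\underline P_E=\underline P_{E^\circ}$.

*Case 1.* By Proposition 5, some event $A$ has $\alpha:=\underline P_E(A)\in(0,1)$. Scale $f$ so that $\max|f|<\frac12\min\{\alpha,1-\alpha\}$, and choose $0<\eta<\underline P_D(f)$. Then $\eta<\alpha/2$.

The gamble $g:=1_A-\alpha+\eta$ has lower prevision $\eta$, so $g\in E^\circ$. It takes a negative value, and $|g|>\max|f|$ everywhere. If $g+m\in E$, then $m\ge-\eta$, so $\underline P_D(f+m)>0$. Lemma 8 applies.

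*Case 2.* By Case 1 we may assume $E^\circ\in\mathsf N$. By Proposition 5, $\underline P_E=\min_A$ and $\underline P_D=\min_{A'}$ for non-empty events $A$ and $A'$. Both are proper subsets, because $E$ and $D$ contain gambles with a negative value.

The marginal of $E$ on $\{A,A^c\}$ is a coherent set with lower prevision $h\mapsto h(A)$. The only such set is $\{h:h(A)>0\}\cup\mathcal L^+$. Extend it vacuously along the map that sends $A'$ to $A$ and its complement to $A^c$. The result is $D_{A'}$, and $f\in D_{A'}\subseteq D$.

*Cases 3–5.* Let $g$ be a borderline gamble of $E^\circ$ that violates the condition defining $\mathsf U$, $\mathsf M$ or $\mathsf W_u$, respectively. It takes a negative value. Choose $q_0\in\mathrm{cr}(E)$ with $q_0(g)=0$. Since $g^{[\sigma]}\in E$ for some $\sigma<1$, we have
$$0\le q_0(g^{[\sigma]})=-(1-\sigma)\,q_0(g^+).$$
So $q_0(g^+)=q_0(g^-)=0$, and consequently
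$$g^{[r]}+m\in E\ \Rightarrow\ m\ge0.\tag{5}$$
It remains to verify (2) for $m=0$ and for $m>0$, with $f$ scaled down as required by Lemma 8.

In Case 3, $g^{[r]}\in E$ forces $r>0$, and then $f^{[r]}\in D$ because $f$ is ordinal. For $m>0$ we have $f^{[r]}+m\ge f^{[\varepsilon]}\in D$ for small $\varepsilon>0$.

In Cases 4 and 5, let $\rho:=\inf\{r:g^{[r]}\in E\}<1$. We have $\rho>0$: in Case 4 because $g$ is not ordinal in $E^\circ$, and in Case 5 because $\rho\ge u$. Since $D\in\mathsf W$, there is $s\in(0,1)$ with $f^{[s]}\in D$.

Choose $r_0\in(\rho,1)$ with $r_0s<\rho$, and replace $g$ by $g^{[r_0]}$. The new $g$ is still a borderline gamble of $E^\circ$ with a negative value, and it satisfies (5). In Case 5 it still has $\underline P_E(g^{[u]})<0$. In addition, $g^{[s]}\notin E$. So $g^{[r]}\in E$ implies $r>s$, and hence $f^{[r]}\in D$. This settles $m=0$, for any scaling of $f$.

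Let $m>0$. In Case 4, $\underline P_D(f^{[r]}+m)\ge m>0$. In Case 5 the same holds when $r\ge u$.

For the remaining part of Case 5, fix $q\in\mathrm{cr}(E)$ with $q(g^{[u]})<0$. Then $q(g^+)\ge q(g^-)>0$. Scale $f$ so that also $\max f^+\le q(g^+)$. If $r<u$ and $g^{[r]}+m\in E$, then
$$m\ge-q(g^{[r]})>q(g^{[u]})-q(g^{[r]})=(u-r)\,q(g^+)\ge(u-r)\max f^+ .$$
So $f^{[r]}+m=f^{[u]}+m-(u-r)f^+$ exceeds $f^{[u]}$ by at least a positive constant, and it belongs to $D$. ∎

**Proof of Theorem 6.** The calculus $\mathsf K$ does not escape $\mathsf W$. Let $\mathsf X$ be the intersection of all standard calculi that $\mathsf K$ does not escape. By Proposition 4, $\mathsf X$ is standard. By construction, $\mathsf K$ does not escape $\mathsf X$, and
$$\text{if }D\in\mathsf X\text{ and }D\notin\mathsf Y\text{ for a standard }\mathsf Y,\text{ then }\mathsf K\text{ escapes }\mathsf Y.\tag{6}$$

We first show that $\mathsf X(\Omega)\subseteq\mathsf K(\Omega)$ for finite $\Omega$. Let $D\in\mathsf X(\Omega)$ be coherent, and let $f\in D$ take a negative value. By completeness, it suffices to capture $f$ within $D$. We use (6) and Lemma 9.

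- Suppose $\underline P_D(f)>0$. If $D\notin\mathsf N$, Case 1 applies. If $D\in\mathsf N$, Case 2 applies, since $D\notin\mathsf V$.
- Suppose $f$ is borderline and ordinal. Then $D\notin\mathsf U$, and Case 3 applies.
- Suppose $f$ is borderline and not ordinal, and $\underline P_D(f^{[0]})\ge0$. Then $D\notin\mathsf M$, and Case 4 applies.
- Suppose $f$ is borderline and $\underline P_D(f^{[0]})<0$. Let $u$ be the least $r$ with $\underline P_D(f^{[r]})\ge0$, and choose $s\in(0,1)$ with $f^{[s]}\in D$. Then $0<u\le s$. The gamble $f^{[s]}$ is borderline, and $\underline P_D\big((f^{[s]})^{[u]}\big)=\underline P_D(f^{[su]})<0$. So $D\notin\mathsf W_u$, and Case 5 applies.

Now let $\Omega$ be arbitrary. If $D\in\mathsf X(\Omega)$, its finite marginals belong to $\mathsf X$, hence to $\mathsf K$. By Lemma 3 and completeness, $D=D^\circ\in\mathsf K$. So $\mathsf X\subseteq\mathsf K$, and therefore $\mathsf X\subseteq\mathsf K^\circ$.

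If $D\in\mathsf K(\Omega)$, the Williams parts of its finite marginals belong to $\mathsf X$, because $\mathsf K$ does not escape $\mathsf X$. By Lemma 3, $D^\circ\in\mathsf X$. Hence $\mathsf K^\circ=\mathsf X\subseteq\mathsf K$. ∎

**Proof of Theorem 11.**

*Item 1.* Let $D$ be coherent and let $\ell$ have support $B$. Suppose that $1_C(\ell g-\delta)\in D$ with $\delta>0$. Then $C$ meets $B$, and
$$\ell\,1_{C\cap B}\,(g-\delta/\sup\ell)\ \ge\ 1_C(\ell g-\delta).$$
So $\underline P_D(\ell g|C)>0$ implies $\underline P_{D^\ell}(g|C\cap B)>0$. By (1), $\mathsf W$ is Bayesian.

Taking $C=\Omega$ shows that $\ell g$ is borderline in $D$ whenever $g$ is borderline in $D^\ell$. Moreover, $(\ell g)^{[r]}=\ell\,g^{[r]}$. Hence $\mathsf U$ and $\mathsf M$ are Bayesian, and so is $\mathsf O$ by Proposition 5. The same follows for $\mathsf S=\mathsf O\cap\mathsf U$, and it is clear for $\mathsf V$.

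The other standard calculi contain $\mathsf N$. For every coherent $H\in\mathsf W(\Omega)$, conditioning the set $\widehat H\in\mathsf N$ of (3) on $\Omega$ returns $H$. So a calculus that contains $\mathsf N$ and is closed under conditioning contains $\mathsf W$. Item 1 now follows from Theorem 6.

*Item 2.* Let $\mathsf K$ be complete and Bayesian. Then $\mathsf K\cap\mathsf W$ is one of the six calculi of item 1. Suppose it differs from $\mathsf K$ on some finite space. Then some coherent $D\in\mathsf K$ contains a gamble $f$ that is not stable. Such an $f$ takes both signs.

Update $D$ by $|f|$, and take the marginal on the two answers $a=\{f>0\}$ and $b=\{f<0\}$. The result is a coherent $E\in\mathsf K(\{a,b\})$ with $(1,-1)\in E$ and $(r,-1)\notin E$ for $0<r<1$.

Let $\pi_1,\pi_2$ be the two projections of $\{(a,a),(a,b),(b,b)\}$, and put $T:=(\pi_1)_*\pi_2^*E\in\mathsf K$. A gamble $h\notin\mathcal L^+$ lies in $T$ exactly when
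$$h(a)\ge\max e\quad\text{and}\quad h(b)\ge e(b)\qquad\text{for some }e\in E.$$
So $(1,-1)\in T$. Any such $h$ belongs to $E$ and has $h(a)>0>h(b)$, whence $h(a)\ge-h(b)$. Therefore $T=\mathcal C(\{(1,-1)\})$.

Now let $D'$ be any coherent set on any space $\Omega'$, and let $h\in D'$. Choose $c>\sup|h|$, and define on $\Omega'\times\{-1,1\}$
$$g_\pm(\omega,j):=h(\omega)\pm jc.$$
Extend $T$ vacuously along the sign of $g_\pm$, and update by the bounded likelihood $1/|g_\pm|$. This gives $\mathcal C(\{g_\pm\})\in\mathsf K$.

The gambles whose average over $j$ belongs to $D'$ form a coherent set that contains $g_+$ and $g_-$. So the marginal of $\mathcal C(\{g_+\})\vee\mathcal C(\{g_-\})$ on $\Omega'$ is contained in $D'$. It contains $h=(g_++g_-)/2$. Thus $\mathsf K$ captures every $h\in D'$ within $D'$, and $\mathsf K=\Phi$. ∎

**Proof of Proposition 12.**

*Item 1.* Closure under combination and vacuous extension is clear. Let $D$ be a coherent set generated by simple $F$-valued gambles. Up to scaling, each of its gambles outside $\mathcal L^+$ dominates a convex combination $\sum_i\lambda_ig_i$ of finitely many generators. We use the fact that a polyhedron defined over $F$ is the convex hull of its points with coordinates in $F$.

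For marginals, let $h\circ\pi\ge\sum_i\lambda_ig_i$. Group the answers according to the set of vectors $(g_i(\omega))_i$ that occur in their fibres. There are finitely many groups. Consider the pairs $(\lambda',h')$ such that $\lambda'$ is a vector of convex weights, $h'$ is constant on groups, and $h'\circ\pi\ge\sum_i\lambda_i'g_i$. They form a polyhedron defined over $F$. It contains the pair consisting of $\lambda$ and the fibrewise maximum of $\sum_i\lambda_ig_i$. So $h$ dominates a convex combination of simple $F$-valued members of $\pi_*D$.

For conditioning, let $1_Bh\ge\sum_i\lambda_ig_i$. The convex weights $\lambda'$ with $\sum_i\lambda_i'g_i\le0$ outside $B$ form a polyhedron defined over $F$ that contains $\lambda$. For each such $\lambda'$, the restriction of $\sum_i\lambda_i'g_i$ to $B$ lies in $D^{1_B}$, and we conclude as before.

Finally, for $x>0$ the gamble $(x,-1)$ spans an extreme ray of $\mathcal C(\{(x,-1)\})$. So this set is generated by $F$-valued gambles if and only if $x\in F$.

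*Item 2.* Take the null elements and the coherent sets all of whose gambles are stable. The map $f\mapsto f^{[s]}$ is monotone and superadditive, and it commutes with composition and with multiplication by a likelihood. So this class is a complete Bayesian calculus. It contains $\mathsf W$ and omits $\mathcal C(\{(1,-1)\})$.

On $\{0,1,2,\dots\}$, define $f_\lambda(0)=-1$ and $f_\lambda(n)=\lambda/n$ for $n\ge1$. The set $D=\mathcal C(\{f_\lambda:\lambda>1\})$ is coherent and belongs to the class. A simple $g\in D$ with $g\le f_2$ would dominate a positive multiple of some $f_\lambda$. Then $0<g(n)\le2/n$ for all $n\ge1$, which is impossible. So $D\notin\mathsf W$. ∎

**Proof of Theorem 13.** By Proposition 5, $\mathsf O(\Omega)$ is finite for finite $\Omega$, so the two alternatives exclude each other. We apply Theorem 6 to the completion $\overline{\mathsf K}$ of Lemma 2.

Suppose $\overline{\mathsf K}{}^\circ$ is $\mathsf V$, $\mathsf S$ or $\mathsf O$. Let $\Omega$ be finite, $D\in\overline{\mathsf K}(\Omega)$ coherent and $f\in D$. The gamble $f':=2f^+-f^-$ satisfies $(f')^{[1/2]}=f$, so $f'\in D^\circ$. By Proposition 5, $f'$ is ordinal in $D^\circ$, so $f\in D^\circ$. Hence $\overline{\mathsf K}(\Omega)=\overline{\mathsf K}{}^\circ(\Omega)$, which is finite. A finite directed family has a largest member, so $\mathsf K(\Omega)=\overline{\mathsf K}(\Omega)$. This is the first alternative.

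Otherwise $\overline{\mathsf K}$ contains $\mathsf U$ or $\mathsf N$. On three worlds, take a closed disc with centre $q_0$ in the interior of the probability simplex, and distinct points $q_1,\dots,q_n$ on its boundary. Using the tangent at $q_i$, choose a gamble $f_i$ whose expectation is zero at $q_i$ and positive on the rest of the disc. For $I\subseteq\{1,\dots,n\}$, the set
$$H_I:=\{f:q_j(f)>0\text{ for all }j\in\{0,\dots,n\}\setminus I\}$$
belongs to $\mathsf U$, and it contains $f_i$ exactly when $i\in I$.

We now pass to four worlds. If $\mathsf U\subseteq\overline{\mathsf K}$, use the sets $\pi^*H_I$ and the gambles $f_i\circ\pi$, for a fixed surjection $\pi$. If $\mathsf N\subseteq\overline{\mathsf K}$, use the sets $\widehat H_I$ of (3) and extend the $f_i$ by zero. Either way, every pattern $I$ is realized by a member of $\overline{\mathsf K}$. This member is a directed union of members of $\mathsf K$, and one of them realizes the same pattern. ∎
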